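# Smoothed Hamiltonian Learning at Unknown Temperature: Polynomial Guarantees Down to the Ground State

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a local quantum Hamiltonian from its Gibbs state takes $e^{\Omega(\beta)}$ copies in the worst case, and is impossible in the worst case from a ground state. Bairey, Arad and Lindner (2019) proposed a linear estimator that does not use $\beta$. They expected it to recover a generic Hamiltonian, up to scale, with polynomial resources. Its error depends on a singular value for which, to our knowledge, no polynomial lower bound was known at low temperature.

We prove such a bound for randomly perturbed qubit Hamiltonians on every large connected graph of bounded degree. At each fixed temperature, in any phase, the estimator needs $\mathrm{poly}(n)/\varepsilon^2$ copies. For weakly interacting systems, the same holds with **no dependence on $\beta\in[1,\infty]$**. It also holds for ground states whenever constant-size regions can be decoupled while keeping a constant gap. In these regimes the coupling ratios are polynomially learnable, although learning the temperature remains exponentially costly in $\beta$.

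## 1 Introduction

Hamiltonian learning is the quantum counterpart of learning a Markov random field. The learner receives copies of $\rho_\beta\propto e^{-\beta H}$ and must estimate the coefficients $\theta$ of the local Hamiltonian $H$. Efficient algorithms now exist at every known, constant temperature [4–7]. Their cost grows exponentially with $\beta$, and so they give no guarantee for ground states.

An older method uses only the equation $[H,\rho]=0$. Bairey, Arad and Lindner [1] test this equation against local observables, obtain a linear system $K\theta=0$, and output the lowest singular vector of an estimate of $K$. The method works well in their simulations of random spin chains, including ground states.

### 1.1 The Challenge: Conditioning in a Large System

The error of this method is governed by the second smallest singular value of $K$. The authors of [1] expected regions of constant size to give generically independent equations, and supported this by counting and numerics. Chen, Anshu and Nguyen [5] still list the method as a heuristic without rigorous guarantees.

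There are two obstacles. The equations of a region involve all couplings across its boundary, and enlarging the region brings in new ones. Moreover, generic uniqueness does not bound the sample complexity. The entries of $K$ depend on all $n$ qubits, so a nonzero singular value could be exponentially small in $n$.

### 1.2 Our Contributions

We work in the smoothed model [14]: the coefficients are independent, with densities at most $1/\sigma$. The target is $\theta/\|\theta\|_2$, with error $\varepsilon$ and failure probability $\delta$.

**First**, we prove a local rank condition. For a generic isolated patch of constant size, the equations on a short path determine every coupling that meets the path, up to one common factor (Theorem 4.2).

**Second**, we prove that $K$ is polynomially well conditioned at every fixed temperature. The estimator needs $(n/\sigma\delta)^{O(\beta)}/\varepsilon^2$ copies, with no assumption on the phase (Theorem 4.3).

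**Third**, we remove $\beta$ from the bound. For weakly interacting systems at all $\beta\in[1,\infty]$, and for ground states that stay gapped under local decoupling, $(n/\sigma\delta)^{O(1)}/\varepsilon^2$ copies suffice (Corollary 5.4).

**Finally**, we observe that no bound uniform in $\beta$ is possible if one omits the smoothing or also asks for the temperature (Proposition 5.5).

## 2 Related Work

**Learning from Gibbs states.** Anshu et al. [2] proved polynomial sample complexity at constant temperature. Haah, Kothari and Tang [3] gave an optimal high-temperature algorithm and an $e^{\Omega(\beta)}$ lower bound. Bakshi et al. [4] achieved polynomial time at all constant temperatures. Further algorithms [5–7] culminate, on lattices, in the optimal exponential order in $\beta$ [7].

At known constant $\beta$, the best of these results depend only logarithmically on $n$, which is better than our bound. Their measurement radius grows with $\beta$ and $1/\varepsilon$, whereas ours is fixed. Bluhm et al. [8] avoid the exponential cost by learning the state rather than its couplings, with an algorithm that is not time-efficient.

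**Learning from eigenstates.** Qi and Ranard [9] showed that, on a fixed finite system, one reconstructible example implies that almost every Hamiltonian is reconstructible. We use this kind of analytic argument repeatedly. Zhou and Zhou [10] studied the rank of the equations for spin chains. Neither work gives a sample bound polynomial in $n$.

**Relation to prior smoothed analysis.** The closest quantitative result is due to Cedillo Vayson de Pradenne, Cotler and Huang [11]. For learning from time evolution, they use local small-ball estimates to prove an inverse-polynomial gap for the map $O\mapsto[H,O]$. That map is linear in $\theta$ and involves no state. Our matrix depends on the equilibrium state of the whole system.

**Tools.** The estimator and its first-order error analysis are from [1], and the measurements are from [13]. Resolving an unknown temperature by a rank condition and a norm constraint also appears in inverse game theory [15]. Generic absence of spectral resonances is known; see [12]. We prove the stronger symmetry statement that we need. Appendix D.2 uses the standard space-time expansion of Kennedy and Tasaki [18] and Yarotsky [19].

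## 3 Preliminaries: Local Hamiltonians and Stationarity

### 3.1 Hamiltonians and States

Let $\mathcal E$ be a known family of nonempty subsets of the qubits $[n]$, closed under taking nonempty subsets. Join $u$ and $v$ if $\{u,v\}\in\mathcal E$. We assume that this graph is connected and has degree at most $\Delta$. This covers finite-range lattice models, including multi-qubit interactions, as well as expanders.

A *term* is a Pauli string whose support lies in $\mathcal E$. There are $m\le4^{\Delta+1}n$ terms, and
$$H(\theta)=\sum_P\theta_PP,\qquad \rho_\beta=\frac{e^{-\beta H(\theta)}}{\operatorname{tr}e^{-\beta H(\theta)}}.$$
The state $\rho_\infty$ is the normalized ground-space projector. We write $L(\Omega)$ for the real span of the terms supported in $\Omega$, viewed as operators on $\Omega$.

Set
$$\ell=2^{\Delta+6},\qquad n_0=2\ell\,4^{\Delta+1}.$$
We assume $n\ge n_0$ and diameter at least $2\ell$. Both hold once $n$ exceeds a constant depending on $\Delta$. Unless stated otherwise, $c,C>0$ depend only on $\Delta$ and may change between occurrences.

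### 3.2 Local Constraints

For each vertex $v$, fix a geodesic path $B_v$ with $\ell$ vertices starting at $v$. Let $\bar B_v$ consist of $B_v$ and its neighbors. Fix a connected *patch* $\Lambda_v\supseteq\bar B_v$ with $n_0$ vertices. Define
$$K_v(\rho)_{A,P}=\operatorname{tr}\big(\rho\,i[A,P]\big).$$
Here $A$ ranges over the Pauli strings on $B_v$, and $P$ ranges over the $d_v\le\ell4^{\Delta+1}$ terms meeting $B_v$. This matrix is linear in $\rho$ and depends only on its marginal on $\bar B_v$.

Let $K$ stack the matrices $K_v(\rho_\beta)$, padded with zeros. Let $\theta|_v$ be the restriction of $\theta$ to the columns of $K_v$. Since $[H,\rho_\beta]=0$,
$$K_v\,\theta|_v=0,\qquad K\theta=0.$$
We write $s(\cdot)$ for the second smallest singular value. Thus $\|Kx\|_2\ge s(K)\operatorname{dist}(x,\mathbb R\theta)$, and $s(K)$ is the best such constant.

## 4 Learning at an Unknown Finite Temperature

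### 4.1 Problem Formulation

The pairs $(\theta,\beta)$ and $(t\theta,\beta/t)$ give the same state for every $t>0$. We therefore estimate $\bar\theta=\theta/\|\theta\|_2$.

**Assumption 4.1 (Smoothing).** The coefficients $\theta_P\in[-1,1]$ are independent, with densities at most $1/\sigma$ for some $\sigma\in(0,1]$. The inverse temperature $\beta\ge1$ is not random.

For example, one may add uniform noise of width $\sigma$ to an adversarial coefficient vector. The learner knows neither the distributions nor $\beta$.

### 4.2 The Local Rank Condition

**Theorem 4.2 (Rank on an isolated patch).** *For every $v$, there is a minor $\mu_v(\cdot)$ of $K_v(\cdot)$, of order $d_v-1$, with the following property. Almost every $H\in L(\Lambda_v)$ has simple spectrum, and $\mu_v(\Pi)\ne0$ for each of its eigenprojectors $\Pi$.*

*Proof sketch (Appendix C.1).* We first allow linear combinations of eigenprojectors. On the path alone, the claim says that $H$ has no other local conserved quantity. We attach the neighbors of the path one at a time, using three eigenstates to resolve the couplings of each. The remaining qubits of the patch then act as a resonant bath, which turns a mixture into the marginal of one eigenstate. ∎

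There are finitely many isomorphism types of $(\Lambda_v,B_v)$ with its induced interaction family. We choose $\mu_v$ according to the type.

### 4.3 The Estimator

Measure each qubit of each of $N$ copies in a random Pauli basis, and form an estimate $\hat K$. Output a unit vector $\hat\theta$ minimizing $\|\hat K\hat\theta\|_2$, signed so that its estimated energy is nonpositive. Appendix A gives the details. The running time is $O(nN)+\mathrm{poly}(n)$ arithmetic operations.

### 4.4 Theoretical Guarantees

**Theorem 4.3 (Every finite temperature).** *Under Assumption 4.1, let $\beta\in[1,\infty)$ and $\delta\in(0,1/2]$.*

1. *For each $v$, with probability at least $1-\delta$, we have $s(K_v)\ge(\sigma\delta)^{C\beta}$.*
2. *With probability at least $1-\delta$ over $\theta$ and the measurements,*
$$s(K)\ge\Big(\frac{\sigma\delta}{n}\Big)^{C\beta},\qquad \|\hat\theta-\bar\theta\|_2\le\Big(\frac{n}{\sigma\delta}\Big)^{C\beta}\frac1{\sqrt N}.$$

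The local bound in part 1 does not depend on the size of the surrounding system.

*Proof sketch (Appendix C.3).* Fix the coefficients of all terms that avoid $\Lambda_v$. Before normalizing the state, $\mu_v$ is an entire function of constantly many variables, with growth $e^{O(\beta)}$. At a point where the patch is disconnected, Theorem 4.2 provides a nonzero value that is independent of the environment. Cartan's estimate then bounds the volume on which $\mu_v$ is small. ∎

## 5 Extension to Arbitrarily Low Temperature

### 5.1 Detachable Patches

Fix $v$, and let $z\in\mathbb R^k$, with $k\le C$, list the coefficients of the terms meeting $\Lambda_v$. Hold all other coefficients fixed. Call $z$ *cut* if every term meeting both $\Lambda_v$ and its complement has coefficient zero.

**Definition 5.1.** Let $r\in(0,1]$. The pair $(\theta,\beta)$ is *$r$-detachable* if, for every $v$, there is a continuous path in $[-1,1]^k$ from the actual $z$ to a cut point with the following property. Around each point of the path, the marginal of $\rho_\beta$ on $\Lambda_v$ extends holomorphically from the real ball of radius $r$ to the complex ball, with trace norm at most $1/r$.

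The path appears only in the analysis. The learner never changes the Hamiltonian.

### 5.2 Guarantees Uniform in Temperature

**Theorem 5.2.** *Under Assumption 4.1, let $\beta\in[1,\infty]$ and $\delta\in(0,1/2]$. There is $C_r$, depending only on $\Delta$ and $r$, such that the following holds with probability at least $1-\delta$. If $(\theta,\beta)$ is $r$-detachable, then*
$$s(K)\ge\Big(\frac{\sigma\delta}{n}\Big)^{C_r},\qquad \|\hat\theta-\bar\theta\|_2\le\Big(\frac{n}{\sigma\delta}\Big)^{C_r}\frac1{\sqrt N}.$$

*Proof sketch (Appendix D.1).* Near the cut point, $|\mu_v|$ attains a value bounded below uniformly in $\beta$. We carry this bound along the path through constantly many overlapping balls. ∎

**Proposition 5.3 (Sufficient conditions).**

1. *(Weak interactions.) There are $\lambda,r>0$, depending only on $\Delta$, with the following property. Suppose every field vector $(\theta_{X_x},\theta_{Y_x},\theta_{Z_x})$ has length at least $1/2$, and $|\theta_P|\le\lambda$ for all terms of weight at least two. Then $(\theta,\beta)$ is $r$-detachable for every $\beta\in[1,\infty]$.*
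2. *(Gapped decoupling.) Suppose that, for every $v$, some path in $[-1,1]^k$ from $z$ to a cut point keeps the ground state unique and the gap at least $\gamma$. Then $(\theta,\infty)$ is $r$-detachable, with $r$ depending only on $\Delta$ and $\gamma$.*

*Proof sketch (Appendix D.2).* Part 1 follows from a cluster expansion that converges uniformly in $\beta$. Part 2 follows from the resolvent formula for the ground-state projector. ∎

The threshold $\lambda$ does not shrink with $n$, and the interactions need not commute or satisfy a sign condition. Part 2 does not require weak interactions. Combining the two statements with Theorem 5.2 gives our main conclusion.

**Corollary 5.4.** *Suppose Assumption 4.1 holds and $\theta$ almost surely satisfies condition 1. At every unknown $\beta\in[1,\infty]$,*
$$N=(n/\sigma\delta)^{C}\,\varepsilon^{-2}$$
*copies and polynomial time suffice for $\|\hat\theta-\bar\theta\|_2\le\varepsilon$ with probability at least $1-\delta$. The same holds at $\beta=\infty$ under condition 2, with $C$ also depending on $\gamma$.*

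### 5.3 Necessity of Normalization and Smoothing

**Proposition 5.5.**

1. *If $H$ has a unique ground state and gap $\gamma$, distinguishing $\rho_\beta$ from $\rho_{2\beta}$ with success probability $2/3$ takes at least $e^{\gamma\beta}/(6\cdot2^n)$ copies, even when $H$ is known.*
2. *Without smoothing, estimating $\bar\theta$ to a small constant error with success probability $2/3$ takes at least $e^\beta/(6n)$ copies, even under condition 1 of Proposition 5.3.*

*Proof sketch (Appendix D.3).* In each case, two alternatives are exponentially close to one ground state. ∎

## 6 Conclusion

The local constraint estimator has polynomial smoothed complexity at every fixed $\beta\ge1$. For detachable systems, its complexity stays bounded as the temperature tends to zero.

Our constants and exponents are very large, and the bounds do not explain the estimator's efficiency on small systems. We also do not prove a bound uniform in $\beta$ for all smoothed Hamiltonians. Whether detachability can be removed remains open.

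---

## Appendix A: Algorithm

**Input:** $N$ copies of $\rho_\beta$ and the family $\mathcal E$.

1. Measure each qubit of each copy in an independent, uniformly random basis from $\{X,Y,Z\}$.
2. For a Pauli string $Q$ of weight $w$, record $3^w$ times the product of the outcomes on its support if the bases there match $Q$, and zero otherwise. Average over the copies to estimate $\operatorname{tr}(\rho_\beta Q)$.
3. Use these averages to form $\hat K$ and an estimate $\hat u$ of $u=(\operatorname{tr}\rho_\beta P)_P$. Only $O(n)$ strings, of weight at most $\ell+\Delta$, are needed.
4. Return a lowest unit right singular vector $\hat\theta$ of $\hat K$, signed so that $\langle\hat u,\hat\theta\rangle\le0$.

## Appendix B: Background

**Theorem B.1 (Cartan's estimate; [16, Chapter I, Theorem 11]).** *Let $g$ be holomorphic on $|t|\le2eR$, with $g(0)=1$, and let $0<\eta<3e/2$. Outside discs whose radii sum to at most $4\eta R$, every $t$ with $|t|\le R$ satisfies*
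$$\log|g(t)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|t'|\le2eR}|g(t')|.$$

**Theorem B.2 (Kotecký–Preiss [17]).** *Consider finitely many polymers $\pi$, with sizes $|\pi|$, complex weights $w(\pi)$, and a symmetric reflexive incompatibility relation $\nsim$. Let $Z$ be the sum of $\prod w(\pi)$ over all pairwise compatible families. Suppose*
$$\sum_{\pi'\nsim\pi}|w(\pi')|e^{|\pi'|}\le|\pi|\quad\text{for every }\pi.$$
*Then $Z\ne0$, and $\log Z$ is a sum over clusters of polymers. Each summand is analytic in the weights of its own polymers and depends on no others. The summands of the clusters incompatible with $\pi$ have total modulus at most $|\pi|$.*

We also use, for Hermitian $X$ and arbitrary $Y$,
$$\|e^{X+Y}\|_1\le e^{\|Y\|}\operatorname{tr}e^X.\tag{B.1}$$
Indeed, Hölder's inequality bounds $\|(e^{X/j}e^{Y/j})^j\|_1$ by $\|e^{X/j}\|_j^j\,e^{\|Y\|}$, and we let $j\to\infty$.

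## Appendix C: Proofs for Finite Temperature

### C.1 Proof of Theorem 4.2

In this subsection, $\Omega$ is a connected set of at least two qubits. *Generic* means on an open subset of $L(\Omega)$ of full measure. We write $E_i$, $\varphi_i$ and $\Pi_i$ for eigenvalues, unit eigenvectors and spectral projectors. Multiples of the identity in Hamiltonians are ignored.

Let $\mathcal U\subset L(\Omega)\otimes\mathbb C$ be the set of matrices with simple spectrum. It contains suitable sums of single-qubit fields. Hence it is the complement of a hypersurface, and is connected. Let $\tilde{\mathcal U}$ be the covering space consisting of a matrix in $\mathcal U$ and an ordering of its eigenvalues.

**Lemma C.1 (Interchangeability of eigenstates).**

1. *$\tilde{\mathcal U}$ is connected.*
2. *If a polynomial in the $E_i$ and the entries of the $\Pi_i$ is nonzero at one point of $\tilde{\mathcal U}$, then it is nonzero for generic $H\in L(\Omega)$ under every ordering.*
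3. *For generic $H$, the differences $E_i-E_j$ with $i\ne j$ are distinct. Also, $\langle\varphi_i|X_u|\varphi_j\rangle\ne0$ for all $i\ne j$ and $u\in\Omega$.*

*Proof.* **Part 1 implies part 2.** The polynomial and its reorderings are nonzero holomorphic functions on the connected manifold $\tilde{\mathcal U}$. Their product is therefore a nonzero holomorphic function on $\mathcal U$. Its real zeros form a relatively closed null set.

**Part 2 implies part 3.** A nonzero linear form whose coefficients sum to zero cannot vanish on every ordering of distinct numbers. This gives the first claim. For the second, take a Hermitian $H$ with simple spectrum that does not commute with $X_u$. Then $\operatorname{tr}(\Pi_1X_u\Pi_2X_u)\ne0$ under some ordering.

**Part 1, by induction.** For two qubits, $L(\Omega)\otimes\mathbb C$ contains all traceless matrices. So $\tilde{\mathcal U}$ is a continuous image of the connected set $\mathrm{GL}_4(\mathbb C)\times\{\text{distinct }E_i\text{ summing to }0\}$.

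Now add a qubit $w$ adjacent to $u\in\Omega$. Take $H$ as in part 3 and consider
$$H(\omega,t)=H+\omega|1\rangle\langle1|_w+tX_uX_w.\tag{C.1}$$
At $t=0$, label the eigenvalue $E_i+b\omega$ by $(i,b)$, where $b\in\{0,1\}$. These labels are preserved as $\omega$ moves in $\mathbb C$, avoiding finitely many points.

Fix $i\ne j$. At $\omega_0=E_i-E_j$, only the levels $(i,0)$ and $(j,1)$ coincide. Put $x=\langle\varphi_i|X_u|\varphi_j\rangle\ne0$. By degenerate perturbation theory, the squared difference of these two levels is holomorphic near $(\omega_0,0)$ and equals
$$(\omega-\omega_0)^2+4|x|^2t^2+\text{terms of order at least three}.$$
For small $t\ne0$, it has two simple zeros in $\omega$ near $\omega_0$. A loop around one of them exchanges the two levels and fixes all others.

The monodromy group thus contains the transposition of $(i,0)$ and $(j,1)$ for all $i\ne j$. Since $2^{|\Omega|}\ge4$, these transpositions form a connected graph on the labels and generate the full symmetric group. This proves part 1 for $\Omega\cup\{w\}$. ∎

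Let $\mathcal M_j(\Omega)$ be the closure of the set of mixtures of at most $j$ eigenprojectors of a single $H\in L(\Omega)$ with simple spectrum.

**Lemma C.2 (Resonant purification).** *If $\Lambda\supseteq\Omega$ is connected and $|\Lambda\setminus\Omega|\ge j-1$, then every state in $\mathcal M_j(\Omega)$ is the marginal of a state in $\mathcal M_1(\Lambda)$.*

*Proof.* It suffices to show $\mathcal M_{j+1}(\Omega)\subseteq\operatorname{tr}_w\mathcal M_j(\Omega\cup\{w\})$ for $j\ge1$ and $w$ adjacent to some $u\in\Omega$. The right side is compact. By density, we may therefore consider a mixture $\sum p_i\Pi_i$ with between $2$ and $j+1$ positive weights, where $H$ satisfies Lemma C.1(3).

In (C.1), set $\omega=E_1-E_2+\xi t$ and let $t\downarrow0$. The spectrum is simple for small $t$. For each $i\ge3$, one eigenvector tends to $\varphi_i|0\rangle$. Another tends to $a\varphi_1|0\rangle+b\varphi_2|1\rangle$, where $(a,b)$ is the top unit eigenvector of
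$$\begin{pmatrix}0&x\\ \bar x&\xi\end{pmatrix},\qquad x=\langle\varphi_1|X_u|\varphi_2\rangle\ne0.$$
Its marginal is $|a|^2\Pi_1+|b|^2\Pi_2$. As $\xi$ ranges over $\mathbb R$, $|a|^2$ takes every value in $(0,1)$. Choose $|a|^2=p_1/(p_1+p_2)$, give this eigenvector weight $p_1+p_2$, and keep the other weights. ∎

Fix $B=B_v$ and $d=d_v$. Write $\mathbf S_j=(X_j,Y_j,Z_j)$.

**Lemma C.3 (No other conserved quantity).** *For generic $H\in L(B)$, only the multiples of $H$ in $L(B)$ commute with $H$.*

*Proof.* Since $B$ is geodesic, $L(B)$ consists of nearest-neighbor operators on a path. By semicontinuity of rank, one example suffices. Take $H=\sum_j\mathbf S_j\cdot\mathbf S_{j+1}+X_1+Z_2$, and suppose $[H,O]=0$.

Let $J,J'$ be the $3\times3$ coupling matrices of $O$ on consecutive edges. The weight-three part of the commutator gives
$$e_a\times J'_{\cdot c}=J_{a\cdot}\times e_c\qquad(a,c\in\{1,2,3\}).$$
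Inner products with $e_a$ and $e_c$ show that $J$ and $J'$ are diagonal. Then $J_{aa}=J'_{cc}$ for $a\ne c$, so $J=J'$ is scalar.

After subtracting a multiple of $H$, we have $O=\sum_jf_j\cdot\mathbf S_j$. The weight-two part forces all $f_j$ to be equal. The weight-one part makes this common vector parallel to both $e_1$ and $e_3$, so it vanishes. ∎

For $B\subseteq\Omega\subseteq\bar B_v$ and an operator $R$ on $\Omega$, define
$$\Phi_R(O)=\operatorname{tr}_{\Omega\setminus B}\,i[O,R].$$
Let $T(\Omega)$ be the span of the terms supported in $\Omega$ that meet $B$. When $\Omega=\bar B_v$, the matrix $K_v(R)$ represents $\Phi_R$ on $T(\Omega)$, because $\operatorname{tr}(R\,i[A,O])=\operatorname{tr}(A\,\Phi_R(O))$.

**Lemma C.4 (Independent responses).** *Let $w\in\bar B_v\setminus\Omega$, and let $W$ be its set of neighbors in $\Omega$. Let $U$ be the span of the Pauli strings on $W$ that meet $B$. Put $q=3(d+1)$. For generic $H\in L(\Omega)$, the map*
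$$(O_1,\dots,O_q)\longmapsto\sum_{i=1}^q\Phi_{\Pi_i}(O_i)$$
*is injective on $U^q$.*

*Proof.* Injectivity means that some minor is nonzero. By Lemma C.1(2), one example suffices.

The vertices of $B$ within distance two of $w$ lie in a five-vertex subpath, since $B$ is geodesic. The union $W^+$ of this subpath and $W$ is connected and has at most $\Delta+5$ vertices. Extend the subpath by $2^{\Delta+5}$ vertices of $B$, obtaining $\Gamma\supseteq W^+$.

Apply Lemma C.2 to the maximally mixed state on $W^+$. It yields $H_\Gamma\in L(\Gamma)$, with simple spectrum, and an eigenvector $\psi$ whose marginal on $W$ is invertible.

Put $W_0=W\cap B$ and $W_1=W\setminus B=\Gamma\setminus B$. Since $\psi$ has full Schmidt rank on $W$,
$$|\psi\rangle\langle\psi|=M(\Xi_0\otimes\Xi_1)M^\dagger.$$
Here $\Xi_j$ is the unnormalized maximally entangled projector between $W_j$ and a copy of it, and $M$ maps the copy of $W$ injectively into the space of $\Gamma\setminus W$.

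Write $O\in U$ as $\sum_QO_Q\otimes Q$, where $Q$ ranges over the Pauli strings on $W_1$. Each $O_Q$ is a traceless operator on $W_0$. Then
$$\operatorname{tr}_{W_1}\big[O,|\psi\rangle\langle\psi|\big]=M\Big(\sum_Q[O_Q,\Xi_0]\otimes Q^{\mathsf T}\Big)M^\dagger.$$
If this vanishes, each $O_Q$ commutes with $\Xi_0$. It is then scalar, and hence zero. So the left side is injective in $O$.

Finally, take $H=H_\Gamma+\sum_{x\in\Omega\setminus\Gamma}\omega_xZ_x$ with simple spectrum. For each bit string $y$ on $B\setminus\Gamma$, the eigenvector $\psi\otimes|y\rangle\otimes|0\cdots0\rangle$ gives
$$\Phi_{\Pi_y}(O)=\operatorname{tr}_{W_1}i\big[O,|\psi\rangle\langle\psi|\big]\otimes|y\rangle\langle y|.$$
These maps are injective and have independent images. Their number is $2^{\ell-5-2^{\Delta+5}}\ge3(\ell4^{\Delta+1}+1)\ge q$. ∎

*Proof of Theorem 4.2.* We prove the following statement by induction from $\Omega=B$ to $\Omega=\bar B_v$.

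> For generic $H\in L(\Omega)$, some real combination $R=\sum_ip_i\Pi_i$ satisfies $\dim\ker(\Phi_R|_{T(\Omega)})\le1$.

By Lemma C.1(2), one Hamiltonian with simple spectrum suffices at each stage. For $\Omega=B$, choose distinct $p_i$. Then $[O,R]=0$ is equivalent to $[O,H]=0$, and Lemma C.3 applies.

**Attaching a neighbor.** Let $w\in\bar B_v\setminus\Omega$ be adjacent to $u\in B$. Define
$$\nu_i=(\operatorname{tr}\Pi_iX_u,\ 1,\ \operatorname{tr}\Pi_iZ_u).$$
For generic $H$, any three of these vectors are linearly independent. To see this, give $u$ and an adjacent vertex of $B$ the eigenbasis $|00\rangle,|10\rangle,|{+}1\rangle,|{-}1\rangle$. Put fields on the other qubits so that the spectrum is simple. The independent vectors $(0,1,1)$, $(0,1,-1)$ and $(1,1,0)$ occur, and Lemma C.1(2) applies.

Choose $H$ satisfying this property, Lemma C.4 and the induction hypothesis, with combination $R$. Split $\{1,\dots,q\}$ into $d+1$ triples $\tau$. The spaces $\bigoplus_{i\in\tau}\Phi_{\Pi_i}(U)$ are independent, while $\dim\Phi_R(T(\Omega))\le d$. So for some triple $\tau$, the corresponding space meets $\Phi_R(T(\Omega))$ only in zero.

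Consider $H_t=H+t(X_uX_w+Y_w+Z_uZ_w)$. Since every $\nu_i$ is nonzero, first-order perturbation theory gives simple spectrum for small $t>0$. The eigenprojectors tend to
$$\Pi_i\otimes\tfrac12\big(I\pm\nu_i\cdot\mathbf S_w/\|\nu_i\|_2\big).$$
Therefore
$$R^+=\tfrac12R\otimes I+\tfrac12\sum_{i\in\tau}\Pi_i\otimes(\nu_i\cdot\mathbf S_w)$$
is the limit of a fixed real combination of eigenprojectors of $H_t$.

Every $O\in T(\Omega\cup\{w\})$ has the form $O_0\otimes I+\sum_{a=1}^3O_a\otimes S_w^a$, with $O_0\in T(\Omega)$ and $O_1,O_2,O_3\in U$. Tracing out $w$ gives
$$\Phi_{R^+}(O)=\Phi_R(O_0)+\sum_{i\in\tau}\Phi_{\Pi_i}\Big(\sum_a\nu_i^aO_a\Big).$$
If this vanishes, the choice of $\tau$ gives $\Phi_R(O_0)=0$ and $\sum_a\nu_i^aO_a=0$ for each $i\in\tau$. The three vectors $\nu_i$ are independent, so $O_1=O_2=O_3=0$. The kernel thus has dimension at most one. This persists for small $t>0$ and completes the induction.

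**Passing to one eigenstate.** Now let $\Omega=\bar B_v$. Some minor $\mu_v$ of order $d-1$ makes $\mu_v(\sum p_i\Pi_i)$ a nonzero homogeneous polynomial in $p$ of degree $d-1$. Choose one of its monomials and set all variables absent from it to zero. The remaining polynomial is nonzero, so it is nonzero at some probability vector.

Hence $\mu_v$ does not vanish identically on $\mathcal M_{d-1}(\bar B_v)$. Since $|\Lambda_v\setminus\bar B_v|\ge d$, Lemma C.2 shows that it does not vanish identically on $\mathcal M_1(\Lambda_v)$. Continuity and Lemma C.1(2) finish the proof. ∎

### C.2 Supporting Lemmas for the Sample Bounds

**Lemma C.5 (Small values).** *Let $f$ be holomorphic on the complex ball of radius $6R$ about $z_0\in\mathbb R^k$. Suppose $f(z_0)\ne0$ and $|f|\le e^M|f(z_0)|$ on this ball. For $\eta\in(0,1/2]$, the inequality $|f|<\eta^{6M}|f(z_0)|$ holds on at most an $8k\eta$ fraction of the real ball of radius $R$ about $z_0$.*

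*Proof.* For each real unit vector $a$, apply Theorem B.1 to $t\mapsto f(z_0+ta)/f(z_0)$. Since $2+\log(3e/2\eta)\le6\log(1/\eta)$, the exceptional $t\in[0,R]$ have measure at most $8\eta R$. Integrate against the radial density $kt^{k-1}/R^k\le k/R$. ∎

**Lemma C.6 (From minors to estimation).** *Let $\beta\in[1,\infty]$, $\delta\in(0,1/2]$ and $\alpha\in(0,1]$. If $|\mu_v(\rho_\beta)|\ge\alpha$, then $s(K_v)\ge c\alpha$. Suppose this holds for all $v$, and $|\theta_{Z_vZ_{v'}}|\ge\alpha$ on every edge. Then $s(K)\ge c\alpha^2n^{-3/2}$, and with probability at least $1-\delta$,*
$$\|\hat\theta-\bar\theta\|_2\le(n/\alpha\delta)^C N^{-1/2}.$$

*Proof.* **Conditioning.** We have $|\mu_v|\le\|K_v\|^{d_v-2}s(K_v)$ and $\|K_v\|\le C$, which proves the first claim.

Given $x$, put $b=\|Kx\|_2/(c\alpha)$. For each $v$, there is a scalar $a_v$ with $\|x|_v-a_v\theta|_v\|_2\le b$. For adjacent $v,v'$, both blocks contain the column $Z_vZ_{v'}$. Hence $|a_v-a_{v'}|\le2b/\alpha$. Connectivity gives $\|x-a_1\theta\|_\infty\le3nb/\alpha$. Since $m\le Cn$, the bound on $s(K)$ follows.

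**Sampling.** The estimates in Appendix A are unbiased and bounded by $C$. By Hoeffding's inequality, with probability at least $1-\delta$ all their errors are at most
$$e_N=C\sqrt{\log(n/\delta)/N}.$$
Each row and column of $\hat K-K$ has at most $C$ nonzero entries, so $\|\hat K-K\|\le Ce_N$. Minimality of $\hat\theta$ and $K\bar\theta=0$ give $\|K\hat\theta\|_2\le2\|\hat K-K\|$. Thus, for one choice of sign,
$$\|\hat\theta\mp\bar\theta\|_2\le Cn^{3/2}\alpha^{-2}e_N.$$

**The sign.** Let $F(b)=\log(2^{-n}\operatorname{tr}e^{-bH})$. We have $\|H\|\le m$, $\operatorname{tr}H=0$ and $2^{-n}\operatorname{tr}H^2=\|\theta\|_2^2$. Using $e^x\ge1+x+x^2/3$ on $[-1,1]$, we obtain $F(1/m)\ge\|\theta\|_2^2/(6m^2)$. By convexity,
$$-\operatorname{tr}(\rho_\beta H)\ge F'(1/m)\ge mF(1/m).$$
Hence $\langle u,\bar\theta\rangle\le-\alpha/(6m)$.

On the other hand, $|\langle\hat u,\hat\theta\rangle\mp\langle u,\bar\theta\rangle|\le Cn^2\alpha^{-2}e_N$. If this is below $\alpha/(6m)$, the algorithm chooses the correct sign. Otherwise the claimed error bound exceeds $2$, for a large enough exponent $C$, and is trivial. ∎

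### C.3 Proof of Theorem 4.3

Fix $v$ and condition on the coefficients of all terms avoiding $\Lambda_v$. Write $H=H_{\rm out}+V(z)$, where $z\in[-1,1]^k$ lists the other coefficients and $k\le C$. For $\zeta\in\mathbb C^k$, define
$$R(\zeta)=\frac{e^{-\beta H_{\rm out}-V(\zeta)}}{\operatorname{tr}e^{-\beta H_{\rm out}}},\qquad f(\zeta)=\mu_v(R(\zeta)),$$
with the trace taken over all qubits. By (B.1), $\|R(\zeta)\|_1\le e^{\|\zeta\|_1}$. So $f$ is entire and $|f(\zeta)|\le Ce^{C\|\zeta\|_2}$.

Take a Hamiltonian in $L(\Lambda_v)$ given by Theorem 4.2. Its Gibbs state tends to its ground state as it is scaled up. Some multiple $V(\zeta^*)$ of it therefore satisfies $\mu_v(e^{-V(\zeta^*)})\ne0$.

The point $\zeta^*$ is cut, so the marginal of $R(\zeta^*)$ on the patch is $2^{-n_0}e^{-V(\zeta^*)}$. This does not depend on $\beta$ or $H_{\rm out}$. As there are finitely many patch types,
$$\|\zeta^*\|_2\le C,\qquad |f(\zeta^*)|\ge c.$$

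Apply Lemma C.5 at $\zeta^*$, with radius $\|\zeta^*\|_2+\beta\sqrt k$ and $M=C\beta$. The real ball contains $[-\beta,\beta]^k$ and has at most $C$ times its volume. Moreover,
$$|\mu_v(\rho_\beta)|=\frac{|f(\beta z)|}{(\operatorname{tr}R(\beta z))^{d_v-1}}\ge e^{-C\beta}|f(\beta z)|.$$
Consequently, for $\eta\le1/2$,
$$\operatorname{vol}\{z\in[-1,1]^k:\ |\mu_v(\rho_\beta)|<\eta^{C\beta}\}\le C\eta.$$
The conditional density of $z$ is at most $\sigma^{-k}$, so this event has probability at most $C\eta\sigma^{-k}$.

Taking $\eta=(\sigma\delta)^C$ and using Lemma C.6 proves part 1. For part 2, take $\eta=(\sigma\delta/n)^C$ and a union bound over $v$. Some edge has $|\theta_{Z_vZ_{v'}}|<\eta$ with probability at most $\Delta n\eta/\sigma$. Apply Lemma C.6 with $\alpha=\eta^{C\beta}$ and failure probability $\delta/2$. ∎

## Appendix D: Proofs for Arbitrarily Low Temperature

### D.1 Proof of Theorem 5.2

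Constants here may depend on $\Delta$ and $r$. Fix $v$ and the coefficients of all terms avoiding $\Lambda_v$. Put $f(z)=\mu_v(\rho_\beta(z))$ and $a=r/20$. Say that $y$ has *level* $b$ if some real $z$ with $\|z-y\|_2<a$ satisfies $|f(z)|\ge b$.

**Cut points have a uniform level.** At a cut point $z$, the marginal on the patch is the Gibbs or ground state $\rho^{\rm iso}_\beta(z)$ of $V(z)$. For cut $y\in[-1,1]^k$ and $\beta\in[1,\infty]$, define
$$g(y,\beta)=\sup\big\{|\mu_v(\rho^{\rm iso}_\beta(z))|:\ z\text{ cut},\ \|z-y\|_2<a,\ V(z)\text{ has simple spectrum on }\Lambda_v\big\}.$$

For $\beta=\infty$, this is positive by Theorem 4.2. For finite $\beta$, the function $\mu_v(\rho^{\rm iso}_\beta(z))$ is real analytic on the space of cut points and nonzero at $\zeta^*/\beta$. So $g$ is again positive.

For fixed $z$, the state is continuous in $\beta\in[1,\infty]$, and the condition $\|z-y\|_2<a$ is open in $y$. Thus $g$ is lower semicontinuous on a compact set and has a positive minimum. It depends only on $a$ and the patch type. Every cut point in the cube therefore has a level $c_0>0$ that is independent of $\beta$ and the environment.

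**Propagation.** Let $y$ lie on a path as in Definition 5.1 and have level $b$, witnessed by $z_0$. On the complex ball of radius $r$ about $y$, the function $f$ extends holomorphically with $|f|\le C$. This ball contains the ball of radius $18a$ about $z_0$.

Lemma C.5, with $R=3a$, gives for every $\eta\le1/2$
$$\operatorname{vol}\{z:\ \|z-y\|_2<2a,\ |f(z)|<\eta^{C_b}\}\le C\eta,\tag{D.1}$$
where $C_b$ also depends on $b$. Choose $\eta$ so that $C\eta$ is less than the volume of a ball of radius $a$. Then every $y'$ with $\|y'-y\|_2\le a$ has a positive level depending only on $b,\Delta,r$.

Join the endpoints of the path by a shortest chain of path points with steps of length at most $a$. Nonconsecutive points of this chain are more than $a$ apart. They lie in $[-1,1]^k$, so the chain has at most $C$ points. Starting at the cut endpoint and iterating, we find that the other endpoint has a constant level. It therefore satisfies (D.1) with a constant exponent $C_1$.

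**Probability.** Fix $\eta$, and call $y\in[-1,1]^k$ *regular* if (D.1) holds with exponent $C_1$. This is a measurable condition on $\theta$, and it is implied by detachability. A maximal $a$-separated set of regular points has at most $C$ elements, and their $2a$-balls cover all regular points. Hence
$$\Pr\big[z\text{ is regular and }|f(z)|<\eta^{C_1}\big]\le C\eta\sigma^{-k}.$$
Take $\eta=(\sigma\delta/n)^C$. The union bounds of Appendix C.3 and Lemma C.6 complete the proof. ∎

### D.2 Proof of Proposition 5.3

**Lemma D.1 (Uniform cluster expansion).** *For every integer $b\ge1$, there are $\lambda_0>0$ and $t_0\ge1$ with the following property. Let $H_0=\sum_xg_xF_x$, where $g_x\ge1$ and $F_x$ is a rank-one projector on qubit $x$. Let $P_j$ be Pauli strings of weight between $1$ and $b$, with each qubit in at most $b$ supports. Put $H_\zeta=H_0+\sum_j\zeta_jP_j$. For finite $\beta\ge t_0$ and complex $\zeta$ with $\|\zeta\|_\infty\le\lambda_0/2$,*
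$$Z(\zeta):=\operatorname{tr}e^{-\beta H_\zeta}\ne0,\qquad \left|\frac{\operatorname{tr}(P_je^{-\beta H_\zeta})}{Z(\zeta)}\right|\le\frac2{\lambda_0t_0}.$$

*Proof.* Work on $\|\zeta\|_\infty\le\lambda_0$. Put $M=\lfloor\beta/t_0\rfloor$ and $t=\beta/M\in[t_0,2t_0]$.

**One time slice.** For a set $\mathcal I$ of indices, let $S_{\mathcal I}$ be the union of their supports. Inclusion–exclusion gives
$$e^{-tH_\zeta}=\sum_{\mathcal I}T_{\mathcal I}\otimes\bigotimes_{x\notin S_{\mathcal I}}\big((I-F_x)+e^{-tg_x}F_x\big),$$
where
$$T_{\mathcal I}=\sum_{\mathcal J\subseteq\mathcal I}(-1)^{|\mathcal I\setminus\mathcal J|}\exp\Big(-t\sum_{x\in S_{\mathcal I}}g_xF_x-t\sum_{j\in\mathcal J}\zeta_jP_j\Big).$$
The operator $T_{\mathcal I}$ factors over the components of $\mathcal I$ under overlap of supports. It consists of the Dyson terms in which exactly the indices of $\mathcal I$ occur. Since $H_0\ge0$,
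$$\|T_{\mathcal I}\|\le(e^{2t_0\lambda_0}-1)^{|\mathcal I|}.$$

**Polymers.** Expand all $M$ slices in $Z=\operatorname{tr}[(e^{-tH_\zeta})^M]$. A summand is specified by a set of *cells*. The cell $(j,\tau)$ means that $j\in\mathcal I$ in slice $\tau$. The cell $(x,\tau)$ means that the factor $e^{-tg_x}F_x$ was chosen there.

Call two cells adjacent if their supports intersect and their slices are equal or cyclically consecutive. This graph has degree at most a constant $b'$ depending only on $b$. Polymers are connected sets of cells, and two polymers are incompatible if their union is connected.

Let $w(\pi)$ be the summand whose cell set is $\pi$, or zero if there is none. On each qubit's time line, different components of a cell set are separated by the rank-one projector $I-F_x$. Each summand therefore equals the product of the weights of its components. A polymer touches at most $b|\pi|$ qubits, so
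$$|w(\pi)|\le(2^b\epsilon)^{|\pi|},\qquad \epsilon=\max\{e^{-t_0},\ e^{2t_0\lambda_0}-1\}.$$

At most $(eb')^j$ polymers of size $j$ contain a given cell. Choosing $t_0$ large and then $\lambda_0$ small makes Theorem B.2 applicable. In particular, $Z\ne0$.

**Expectations.** A cluster depending on $\zeta_j$ is incompatible with one of the $M$ singleton polymers $\{(j,\tau)\}$. These clusters contribute at most $M$ in modulus to $\log Z$. Cauchy's estimate gives $|\partial_j\log Z|\le2M/\lambda_0$ when $\|\zeta\|_\infty\le\lambda_0/2$. Finally, $\partial_j\log Z=-\beta\operatorname{tr}(P_je^{-\beta H_\zeta})/Z$ and $M/\beta\le1/t_0$. ∎

*Proof of part 1.* Fix $v$, and use the path that scales the terms crossing the boundary of $\Lambda_v$ linearly to zero. Up to a constant, the fields form an operator $H_0$ as in Lemma D.1.

Let the $P_j$ consist of all terms and all nonidentity Pauli strings on $\Lambda_v$, the additional strings having coefficient zero. Then $b$ depends only on $\Delta$. Set $\lambda=\lambda_0/4$.

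For $t_0\le\beta<\infty$, Lemma D.1 bounds every Pauli expectation on the patch throughout the complex ball of radius $\lambda_0/4$ around each path point. The marginal is therefore holomorphic there, with trace norm at most $C$.

As $\beta\to\infty$, these marginals converge at real points to the marginal of $\rho_\infty$. Montel's theorem gives a holomorphic extension of the limit with the same bound.

For $1\le\beta<t_0$, let $y$ be a path point and let $Z(z)$ denote the partition function. By (B.1), the trace norm of $e^{-\beta(H_{\rm out}+V(z))}/Z(y)$ is at most $e$ on the complex ball of radius $1/(t_0\sqrt k)$ about $y$. By Schwarz's lemma, $|Z(z)/Z(y)-1|\le(e+1)/8<1/2$ on the ball of one eighth that radius. The normalized marginal there has trace norm at most $2e$.

A single $r$ depending only on $\Delta$ covers all three cases. ∎

*Proof of part 2.* At a path point, draw the circle of radius $\gamma/2$ around the ground energy. A complex change in $z$ of length at most $\gamma/(8\sqrt k)$ changes $H$ by at most $\gamma/8$ in operator norm. The resolvent on the circle then has norm at most $8/(3\gamma)$.

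The associated Riesz projector is holomorphic, has rank one, and has norm at most $4/3$. Its trace norm, and hence that of its marginal, is also at most $4/3$. For real $z$, it is the ground-state projector. So any $r\le\min\{1/2,\gamma/(8\sqrt k)\}$ works. ∎

### D.3 Proof of Proposition 5.5

Distinguishing two states with success probability $2/3$ requires their $N$-fold tensor powers to have trace distance at least $1/3$. If both states are within trace distance $\eta$ of a common state, this forces $2N\eta\ge1/3$.

For part 1, both $\rho_\beta$ and $\rho_{2\beta}$ are within $2^ne^{-\gamma\beta}$ of the ground state.

For part 2, consider $H=-\sum_xh_xZ_x$. In one instance all $h_x$ equal $1$. In the other, $\lfloor n/2\rfloor$ of them are changed to $1/2$. The two normalized coefficient vectors are a constant distance apart, so an accurate estimator distinguishes them. Both Gibbs states are within $ne^{-\beta}$ of $|0\cdots0\rangle$. ∎
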